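# WHAT IS POST-SERVING NOISE WORTH? MINIMAX REGRET FROM THE NOISE SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In combinatorial bandits with post-serving contexts, the features that generate a reward are a random perturbation of those the learner expected. Existing analyses show that this noise does no harm. We determine how much it helps. Suppose that the learner serves $K$ of $m$ arms per round and knows the mean post-serving contexts and the noise covariance. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of that covariance, and put $D_j=\min\{j,1/\lambda_j\}$. After a polynomial burn-in, the minimax regret is $\widetilde\Theta(\sqrt{KT\max_jD_j})$ if the contexts are fixed in advance. If they may react to earlier feedback, it is

$$\widetilde\Theta\Big(\Big(\sum_j D_j\min\{m/K,D_j\}\Big)^{1/4}\sqrt{KT}\Big).$$

For unit isotropic noise and a bounded number of pre-serving features, the known $d\sqrt{KT}$ reward-learning bound thus falls to $\sqrt{KT}$ or $d^{1/4}\sqrt{KT}$, and both rates are tight. The upper bounds cover every family of slates and every Lipschitz slate reward. They rest on a spectral refinement of the noisy elliptical potential lemma.

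## 1 INTRODUCTION

A platform that serves a slate sees some reward-relevant features, such as watch time, only afterwards. Wang et al. (2023) modeled these features as a function of the pre-serving context plus noise. Anonymous (2027) extended the model to slates under the name C²MAB-PC. Their regret bound has one term for learning the post-serving mappings and another, $\widetilde O(d\sqrt{KT})$, for learning the shared reward parameter.

The two papers treat the noise differently. The first requires a non-degenerate covariance. The second removes this requirement with its noisy batched truncated elliptical potential lemma (NBT-EPL), observing in its Remark 3 that noise never reduces the expected realized width. In neither paper does noise improve the leading term.

Yet each perturbation is a randomized experiment on the reward parameter, and it costs no regret. Its value is unclear because tomorrow's contexts are often computed from today's feedback, and so may align with the errors of past experiments. We therefore ask: *How does the optimal reward-learning regret depend on the covariance of the post-serving noise?*

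Table 1: Reward-learning regret, up to logarithmic factors and burn-in terms, with $q=m/K$.

| Result | Slates | Gains from noise | Contexts | Regret |
|---|---|---|---|---|
| Chu et al. (2011) | × | × | fixed | $\Theta(\sqrt{dT})$ |
| Jin (2026), shown for $m=d$ | × | × | reactive | $\Omega(d^{3/4}\sqrt T)$ |
| Anonymous (2027) | ✓ | × | reactive | $O(d\sqrt{KT})$ |
| Theorems 1 and 2 | ✓ | ✓ | reactive | $\Theta\big((\sum_jD_j\min\{q,D_j\})^{1/4}\sqrt{KT}\big)$ |
| Theorem 3 | ✓ | ✓ | fixed | $\Theta(\sqrt{KT\max_jD_j})$ |

Table 1 gives the answer. First, we split each context into pieces along the noise spectrum and prove a potential bound for each piece. Our algorithm corrects its estimate one piece at a time. It tests corrections in noisy directions against fresh noise, and tests the others by serving slates.

Second, we prove a matching lower bound for every spectrum and every noise law with that spectrum. The hard contexts conceal one direction correlated with the posterior error among identically distributed decoys.

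Third, we settle the case of fixed contexts. With two arms and no noise, reactive contexts cost nothing extra up to logarithms. With two arms and unit noise, they cost a factor $d^{1/4}$.

## 2 COMBINATORIAL BANDITS WITH A KNOWN NOISE SPECTRUM

This section gives the model and defines the spectral quantities in our bounds.

**Notation.** We write $\|v\|_A^2=v^\top Av$, $q=m/K$ and $\Lambda=\log(3dmT)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\Lambda$. Constants $c,C>0$ may change between lines and depend only on $\varsigma$ in Assumption 1.

### 2.1 Problem Formulation

**Contexts and rewards.** In round $t$ the learner sees $x_{t,i}\in\mathbb R^{d_x}$ for each $i\in[m]$. It serves a slate $S_t$ from a known family $\mathcal S$ of $K$-element sets. For each $i\in S_t$ it then observes

$$z_{t,i}=\phi_i(x_{t,i})+\epsilon_{t,i}\in\mathbb R^{d_z},\qquad r_{t,i}=u_{t,i}^\top w^\star+\eta_{t,i}.$$

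Here $u_{t,i}=[x_{t,i},z_{t,i}]$ has dimension $d=d_x+d_z$, and $w^\star=[\theta^\star,\beta^\star]$. Put

$$\bar u_{t,i}=[x_{t,i},\phi_i(x_{t,i})],\qquad \xi_{t,i}=u_{t,i}-\bar u_{t,i},\qquad \mu_{t,i}=\bar u_{t,i}^\top w^\star.$$

The vectors $x_{t,i}$, $\phi_i(x_{t,i})$, $\theta^\star$ and $\beta^\star$ have norm at most one.

**Prior knowledge.** The learner knows the mappings $\phi_i$ and the covariance $\Sigma$ of $\xi_{t,i}$. Neither involves rewards, so this isolates the reward-learning problem. Anonymous (2027, Appendix G.2) also reveals the mappings when bounding that problem from below.

**Fixed and reactive contexts.** Contexts are *fixed* if they are chosen before the first round. They are *reactive* if an unknown, possibly randomized rule computes them from past slates and feedback. The worst case is taken jointly over $w^\star$ and the contexts or rule.

**Learning objective.** The slate rewards $F_t$ are known and satisfy $|F_t(S;\mu)-F_t(S;\mu')|\le B_1\sum_{i\in S}|\mu_i-\mu_i'|$. Monotonicity is not needed. The regret is

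$$R_T=\sum_{t=1}^T\Big(\max_{S\in\mathcal S}F_t(S;\mu_t)-F_t(S_t;\mu_t)\Big).$$

### 2.2 The Noise Spectrum

**Assumption 1 (Noise).** *Each serving draws $\xi$ and $\eta$ afresh and independently from fixed zero-mean laws. The variable $\eta$ is 1-sub-Gaussian, $\Sigma\preceq I$, and $\mathbb E\exp(v^\top\xi)\le\exp(\varsigma^2\|v\|_\Sigma^2/2)$ for all $v$.*

Gaussian noise and independent scaled signs both qualify with $\varsigma=1$. After rotating the post-serving coordinates, $\Sigma$ is diagonal with increasing entries $\lambda_j$, of which the first $d_x\ge1$ are zero. Define

$$D_j=\min\{j,1/\lambda_j\},\qquad k=\max\{j:j\lambda_j\le1\},\qquad \Psi=\max_j\big(jD_j\min\{q,D_j\}\big)^{1/4}.$$

**Remark 1 (Equivalent forms).** We have $k=D_k\le\max_jD_j\le k+1$, and

$$\Psi^4/8\le\sum_jD_j\min\{q,D_j\}\le(1+\log d)\Psi^4.$$

The left inequality holds because $D_l\ge D_j/2$ for $j/2\le l\le j$. The right one is a harmonic sum.

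## 3 SCE-PC ALGORITHM AND ITS REGRET ANALYSIS

This section treats reactive contexts. We describe SCE-PC (**S**pectral **C**orrection **E**xperts with **P**ost-serving **C**ontexts), state its guarantee and two supporting lemmas, and then give the lower bound.

### 3.1 SCE-PC Algorithm

**Moment estimator.** Let $M_t=\sum_{i\in S_t}\bar u_{t,i}\bar u_{t,i}^\top+K\Sigma$ and $b_t=\sum_{i\in S_t}r_{t,i}u_{t,i}$. Given the past, the contexts and $S_t$, the mean of $b_t$ is $M_tw^\star$. We use

$$A_t=I+\sum_{s<t}M_s,\qquad \hat w_t=A_t^{-1}\sum_{s<t}b_s.\tag{1}$$

**Spectral pieces.** For each power of two $j\le d$, *block $j$* consists of coordinates $j,\dots,j^+$, where $j^+=\min\{2j-1,d\}$. Let $H_{t,n}$ be the inverse of the leading $n\times n$ submatrix of $A_t$, padded with zeros, and let $H_{t,0}=0$. Define

$$f^j_{t,i}=A_t(H_{t,j^+}-H_{t,j-1})\bar u_{t,i},\qquad\text{so that}\qquad \bar u_{t,i}=\sum_jf^j_{t,i}.$$

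**Correction experts.** An expert $e$ is a sequence of $T$ finite words, one per round, whose letters are triples $(j,i,\pm)$. For each of its blocks it holds a vector $Y^{e,j}$, initially zero. Reading $(j,i,\pm)$ in round $t$ adds $\pm a_jf^j_{t,i}/\|f^j_{t,i}\|_{A_t^{-1}}$ to this vector, with $0/0=0$. After reading the round's word, the expert evaluates the pieces of block $j$ using

$$w_t^{e,j}=\hat w_t+A_t^{-1}Y^{e,j}.$$

**Pools.** Block $j$ is *passive* if $\lambda_j\min\{j,q\}\ge1$, and *active* otherwise. Each passive block has its own pool of experts and step $a_j=j^{1/4}$. The active blocks share a *main pool* and have steps $a_j=\Psi/\sqrt{D_j}$.

Under each pool's prior, the words are independent and their letters are uniform. A word continues with probability $1/(T+1)$ at each position. An expert with $n$ letters in total therefore has prior mass at least $\exp(-1-Cn\Lambda)$.

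**Regular rounds.** Put $V_t=I+\sum_{s<t}\sum_{i\in S_s}\bar u_{s,i}\bar u_{s,i}^\top$, $\zeta=C\sqrt{d\Lambda}$ and $t_0=Cd\Lambda^2$. Round $t$ is *regular* if $t>t_0$ and $\zeta\|\bar u_{t,i}\|_{V_t^{-1}}\le1/K$ for every arm.

> **Algorithm 1** SCE-PC, round $t$
>
> 1. Observe the contexts and remove dominated slates (Appendix B).
> 2. If the round is not regular, serve a slate containing an arm with the largest $\|\bar u_{t,i}\|_{V_t^{-1}}$ and go to Line 6.
> 3. Let each passive pool forecast $(f^j_{t,i})^\top w^\star$ for every arm (Appendix C.1).
> 4. Draw $e$ from the main pool and serve its slate $S_e$ (Appendix C.2).
> 5. Multiply the passive weights by (6) and the main weights by (11).
> 6. Add the feedback to all estimators.

### 3.2 Regret Upper Bound

**Theorem 1 (Regret of SCE-PC).** *Under Assumption 1, for every $w^\star$ and every reactive rule,*

$$\mathbb E R_T=\widetilde O\big(B_1\Psi\sqrt{KT}+B_1K^3d^2\big).$$

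**Discussion.** Suppose that $\epsilon$ has covariance $\sigma^2I$, and put $D=\min\{d_z,\sigma^{-2}\}$. Then

$$\Psi\asymp\sqrt{d_x}\,\min\{q,d_x\}^{1/4}+\big(d_zD\min\{q,D\}\big)^{1/4}.$$

Noise begins to reduce the second term when its total variance $d_z\sigma^2$ exceeds one, the bound on the squared norm of the predictable part. At $\sigma=1$ that term is $d_z^{1/4}$.

For every spectrum, $\Psi\le d^{3/4}$. This is consistent with the $\Omega(d\sqrt{KT})$ bound of Anonymous (2027), which needs exponentially many arms. Appendix C proves Theorem 1.

### 3.3 Regret Analysis and the Spectral Potential Lemma

Call round $t$ *quiet* if $\sum_{i\in S_t}\|\bar u_{t,i}\|^2_{A_t^{-1}}\le1$. Regular rounds are quiet because $A_t\succeq V_t$.

**Lemma 1 (Spectral potential).** *For any contexts and slates, $f^j_{t,i}$ vanishes on the first $j-1$ coordinates. Moreover, for all $t\le T$,*

$$\text{(a)}\ \sum_{\text{quiet }s\le t}\ \sum_{i\in S_s}\|f^j_{s,i}\|_2^2\le16Kt,\qquad \text{(b)}\ \sum_{\text{quiet }s\le T}\ \sum_{i\in S_s}\|f^j_{s,i}\|_{A_s^{-1}}^2\le CD_j\Lambda.$$

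*Finally, $\|\bar u_{t,i}\|^2_{A_t^{-1}}=\sum_j\|f^j_{t,i}\|^2_{A_t^{-1}}$.*

The total potential is therefore $\widetilde O(k)$, where NBT-EPL gives $\widetilde O(d)$ for the realized design. Small widths alone do not suffice, because reactive contexts can have errors much larger than their widths. The next lemma shows that few corrections remove all such errors.

**Lemma 2 (Few corrections).** *Each pool contains a random expert $e^\star$ whose word in round $t$ is determined by $w^\star$, the past and the current contexts, and which satisfies*

$$|(f^j_{t,i})^\top(w_t^{e^\star,j}-w^\star)|\le a_j\|f^j_{t,i}\|_{A_t^{-1}}$$

*for all rounds, all arms and all blocks of the pool. Its expected number of letters for block $j$ is at most $Cj\Lambda/a_j^2$.*

The lemmas explain the fourth root. The remaining errors of block $j$ cost about $a_j\sqrt{D_jKT}$. Learning the corrections costs about $\sqrt{jvKT}/a_j$, where $v$ is the variance of a test. Fresh noise gives $v=1/\lambda_j$, and serving slates gives $v=\min\{q,k\}$. Balancing the two costs yields $(jD_jv)^{1/4}\sqrt{KT}$. Both lemmas are proved in Appendix D.

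### 3.4 Minimax Lower Bound

**Theorem 2 (Lower bound).** *Suppose that $K$ divides $m$, $m\ge2K$ and $T\ge Cd^3$. Fix any post-serving noise law with covariance $\Sigma$, standard Gaussian reward noise and the additive slate reward. There are a family $\mathcal S$ and known mappings such that every algorithm has*

$$\mathbb E R_T\ge c\,\Psi\sqrt{KT}$$

*for some $w^\star$ and some reactive rule.*

Theorems 1 and 2 match up to logarithms once $T\ge CK^5d^4$. Appendix E gives the construction.

## 4 IMPROVING THE REGRET WITH FIXED CONTEXTS

Fixed contexts cannot follow the estimation error, so no corrections are needed. It suffices to combine the estimator (1) with the layered elimination of Auer (2002).

**Theorem 3 (Fixed contexts).** *Under Assumption 1, one algorithm achieves $\mathbb E R_T=\widetilde O(B_1\sqrt{kKT}+B_1Kd)$ for all fixed contexts. Under the hypotheses of Theorem 2, every algorithm has $\mathbb E R_T\ge c\sqrt{kKT}$ on some instance with fixed contexts.*

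**Discussion.** Write $\mathbf D=(D_1,\dots,D_d)$ and suppose that $q\ge k$. The two minimax rates are then $\sqrt{\|\mathbf D\|_\infty KT}$ and $\sqrt{\|\mathbf D\|_2KT}$. Arbitrarily many very noisy features can be added at logarithmic cost in the first rate, whereas they accumulate in the second. Appendix F contains the proof.

## 5 CONCLUSION

The noise spectrum determines the reward-learning regret up to logarithms, for both fixed and reactive contexts. Our upper bounds assume known mappings and a known covariance, and we do not determine the joint cost of learning them. SCE-PC is not computationally efficient, and its burn-in term has not been optimized.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Contextual combinatorial bandits with post-serving contexts. Submitted to *ICLR*, 2027.

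P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. *NeurIPS*, 2007.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

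J. Kirschner and A. Krause. Stochastic bandits with context distributions. *NeurIPS*, 2019.

Z. Liu, I. Attias, and D. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950, 2024.

H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

K. Takemura et al. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.

C. Wang, Z. Ye, Z. Feng, A. Badanidiyuru, and H. Xu. Follow-ups also matter: Improving contextual bandits via post-serving contexts. *NeurIPS*, 2023.

## A DETAILED RELATED WORK

**Reactive contexts.** The closest result is that of Jin (2026), who studies minimax rates for adaptive action sets and proves a $d^{1/4}$ separation from oblivious ones. That setting is $K=1$ and $\Sigma=0$, for which we claim no novelty. Our contribution is the dependence on the noise spectrum and the treatment of slates with nonlinear rewards. For additive slates, Takemura et al. (2021) obtain the leading term $\widetilde O(d\sqrt{KT})$. The general algorithm of Qin and Zhang (2026) gives $\widetilde O(\sqrt{mdKT})$ for linear classes.

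**Random features.** Kirschner and Krause (2019) and Liu et al. (2024) study learners that know the law of a context before seeing its value. Kannan et al. (2018) obtain free exploration from perturbed contexts. Their perturbation precedes the decision, so it also randomizes the vectors being compared. Here those vectors remain adversarial.

**Borrowed tools.** Indexing experts by their corrections follows Ben-David et al. (2009). Sampling experts and adding a variance bonus follow Auer et al. (2002). The one-round linear estimator adapts Dani et al. (2007), and the multiplier $1+x+x^2/2$ comes from Catoni (2012).

## B TECHNICAL CONDITIONS

**Normalization.** Rescale so that $B_1=1$. Since $|\mu_{t,i}|\le2$, a slate with $F_t(S;0)<\max_{S'}F_t(S';0)-4K$ is never optimal. In each round, remove these slates and ignore arms belonging to no remaining slate. Every round then has regret at most $8K$. For Theorem 1 we may thus assume that

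$$\kappa:=\Psi/\sqrt{KT}\le1.$$

**Moments.** A product of sub-Gaussian variables is sub-exponential. Hence $(v^\top u)r$ has sub-exponential norm at most $C\|v\|_{\bar u\bar u^\top+\Sigma}$, and $(v^\top\xi)r$ has norm at most $C\|v\|_\Sigma$. Given the past, the contexts and $S_t$,

$$\mathbb E b_t=M_tw^\star,\qquad \operatorname{Cov}(b_t)\preceq CM_t,\qquad \mathbb E[r_{t,i}\xi_{t,i}]=\Sigma w^\star.\tag{2}$$

**Confidence events.** Let $w_t^0=V_t^{-1}\sum_{s<t}\sum_{i\in S_s}r_{s,i}\bar u_{s,i}$. Let $\check w_t=K^{-1}\Sigma^\dagger\sum_{i\in S_t}r_{t,i}\xi_{t,i}$, where $\dagger$ is the pseudoinverse, and let $w_t^1$ be the average of $\check w_1,\dots,\check w_{t-1}$. With probability at least $1-1/T$,

$$\|w_t^0-w^\star\|_{V_t}\le\zeta,\qquad \|w_t^1-w^\star\|_\Sigma\le K^{-1/2}\qquad(t_0<t\le T).\tag{3}$$

The first inequality is the ridge confidence bound of Abbasi-Yadkori et al. (2011, Theorem 2), applied with the sub-Gaussian noise $r-\mu$. For the second, the martingale Bernstein inequality bounds each coordinate of $\Sigma^{1/2}(w_t^1-w^\star)$ by $C\Lambda/\sqrt{K(t-1)}$.

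We write $\sum'$ for a sum over regular rounds at whose start (3) has not yet failed. The symbol $\mathbb E_t$ conditions on the past and the current contexts, before $S_t$ is drawn. Membership in $\sum'$ is determined at that point.

## C PROOF OF THEOREM 1

Each irregular round after $t_0$ raises $\log\det V_t$ by at least $1/(2K^2\zeta^2)$. The total increase is at most $Cd\Lambda$. Irregular rounds therefore cost $\widetilde O(K^3d^2)$. Failure of (3) costs at most $8K$ in expectation.

Put $\bar q=\min\{q,k\}$. A passive block has $D_j=1/\lambda_j\le q$. An active block has $j\le k$ or $D_j>q$. Since $\Psi^4\ge k^2\bar q$, it follows that

$$j/\lambda_j^2\le\Psi^4\ \text{ (passive)},\qquad jD_j\bar q\le\Psi^4\ \text{ (active)},\qquad \bar q\le\Psi^2.\tag{4}$$

Consider a pool whose weights are multiplied by positive numbers $L_e$ in each regular round. Write $\langle\cdot\rangle$ for the average over its current normalized weights. The total weight is at least that of $e^\star$, and $\log x\le x-1$. Thus

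$$\mathbb E{\sum}'\log L_{e^\star}\le\mathcal H+\mathbb E{\sum}'(\langle L_e\rangle-1),\qquad \mathcal H=1+C\Lambda^2\sum_{j\text{ in the pool}}j/a_j^2,\tag{5}$$

where Lemma 2 bounds the prior mass. Each multiplier below depends on $e$ only through the words read so far, so $e^\star$ can be treated as fixed under $\mathbb E_t$.

We use $\varphi(x)=1+x+x^2/2>0$. Since $\varphi(x)\varphi(-x)\ge1$, it satisfies $\log\varphi(x)\ge x-x^2/2$. Round indices are omitted where possible.

### C.1 Passive Blocks

Fix a passive block $j$. Put $\varepsilon=(K\lambda_j)^{-1/2}$, $n_i=f_i^j/\|f_i^j\|_2$ and $y_i=n_i^\top w^\star$. By Lemma 1, $n_i$ is supported on coordinates with variance at least $\lambda_j$. This has three consequences.

- The estimate $\check y_i=n_i^\top\check w_t$ has conditional mean $y_i$ and variance at most $C\varepsilon^2$.
- By (3), $y_i$ lies in the interval $n_i^\top w_t^1\pm\varepsilon$. Define $y_i^e$ by clipping $n_i^\top w_t^{e,j}$ to this interval.
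- Since $A_t\succeq I+K(t-1)\Sigma$, Lemma 2 gives $\|y^{e^\star}-y\|_\infty\le\delta_t:=a_j\varepsilon/\sqrt{t-1}$.

Let $\nu=2+\log m$. Choose $\hat y\in\mathbb R^m$ to minimize $\langle\|y^e-\hat y\|_\nu^2\rangle$. It lies in the same intervals, because clipping reduces all these distances.

Put $\rho_e=\|y^e-\hat y\|_\nu\le C\varepsilon$, and let $v_e$ be the gradient of $\frac12\|\cdot\|_\nu^2$ at $y^e-\hat y$. First-order optimality and Hölder's inequality give

$$\langle v_e\rangle=0,\qquad v_e^\top(y^e-\hat y)=\rho_e^2,\qquad \|v_e\|_1\le3\rho_e.$$

With $\gamma=c/\varepsilon^2$, the multiplier is

$$L_e=\varphi(X_e),\qquad X_e=\gamma\big(v_e^\top(\check y-\hat y)-\rho_e^2/4\big).\tag{6}$$

Minkowski's inequality gives $\mathbb E_tX_e^2\le C\gamma^2\varepsilon^2\rho_e^2\le\gamma\rho_e^2/2$ when $c$ is small. Therefore $\mathbb E_t\langle L_e\rangle\le1$, and

$$\mathbb E_t\log L_{e^\star}\ge\gamma\big(\rho_{e^\star}^2/2-3\rho_{e^\star}\delta_t\big)\ge\gamma\big(\rho_{e^\star}^2/4-9\delta_t^2\big).$$

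Also $\|\hat y-y\|_\infty\le\rho_{e^\star}+\delta_t$. From (5), (4) and $a_j=j^{1/4}$,

$$\mathbb E{\sum}'\|\hat y-y\|_\infty^2\le C\varepsilon^2(\mathcal H+a_j^2\Lambda)\le C\Lambda^2\Psi^2/K.\tag{7}$$

The pool forecasts $(f_i^j)^\top w^\star$ by $\|f_i^j\|_2\hat y_i$. The error of this forecast is at most $\kappa\|f_i^j\|_2^2+\|\hat y-y\|_\infty^2/\kappa$.

### C.2 Active Blocks

**Predictions and slates.** A main-pool expert adds the passive forecasts to $\sum_{j\text{ active}}(f_i^j)^\top w_t^{e,j}$. It clips the result to $\bar u_i^\top w_t^0\pm1/K$, an interval containing $\mu_i$. Call the outcome $\mu_i^e$. Define the known tolerances

$$\Delta_i=\min\Big\{\frac2K,\ \sum_{j\text{ active}}a_j\|f_i^j\|_{A_t^{-1}}+\kappa\sum_{j\text{ passive}}\|f_i^j\|_2^2\Big\}.$$

Let $\chi$ be the sum of $\|\hat y-y\|_\infty^2/\kappa$ over the passive blocks. Then $|\mu_i^{e^\star}-\mu_i|\le\Delta_i+\chi$. Lemma 1, Cauchy–Schwarz and (7) give

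$$\mathbb E{\sum}'\Big(\sum_{i\in S_t}\Delta_i+K\chi\Big)=\widetilde O(\Psi\sqrt{KT}).\tag{8}$$

The slate $S_e$ maximizes $F(S;\mu^e)+\sum_{i\in S}\Delta_i$. Arm $i$ is served with probability $\pi_i=\langle\mathbf 1\{i\in S_e\}\rangle$.

**A linear surrogate for the regret.** Let $c_i$ be a median of $\mu_i^e$ under the pool's weights conditioned on $i\in S_e$. If $\pi_i=0$, use the center of the clipping interval. Put $s_{e,i}=\operatorname{sign}(\mu_i^e-c_i)$. Give ties a common value in $[-1,1]$ such that $\langle\mathbf 1\{i\in S_e\}s_{e,i}\rangle=0$. With $\bar s_i=\langle s_{e,i}\rangle$, define

$$v_{e,i}=\mathbf 1\{i\in S_e\}(2s_{e,i}-\bar s_i)+\pi_is_{e,i},$$

$$g_e=F(S_e;c)+4\sum_{i\in S_e}\Delta_i+v_e^\top(\mu-c).$$

Then $\langle v_e\rangle=0$, $|v_{e,i}|\le3\cdot\mathbf 1\{i\in S_e\}+\pi_i$ and $\|v_e\|_1\le4K$. Smoothness gives

$$\langle g_e\rangle\le\langle F(S_e;\mu)\rangle+\sum_i\pi_i\big(|\mu_i-c_i|+4\Delta_i\big).$$

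For $e=e^\star$ we have

$$(2s_{e,i}-\bar s_i)(\mu_i-c_i)\ge|\mu_i^e-c_i|-3(\Delta_i+\chi),$$

$$s_{e,i}(\mu_i-c_i)\ge|\mu_i-c_i|-2(\Delta_i+\chi).$$

Smoothness and the choice of $S_e$ also give, for this expert,

$$F(S_e;c)+\sum_{i\in S_e}\big(|\mu_i^e-c_i|+\Delta_i\big)\ge\max_SF(S;\mu)-K\chi.$$

Write $G_e=g_e-\langle g_e\rangle$. Combining the last four displays yields

$$\max_SF(S;\mu)-\langle F(S_e;\mu)\rangle\le G_{e^\star}+6\sum_i\pi_i\Delta_i+6K\chi.\tag{9}$$

Moreover, $|G_e|\le C$ for every $e$. Indeed, $\Delta_i$, $|\mu_i^e-c_i|$ and $|\mu_i-c_i|$ are at most $2/K$, so each $g_e$ is within $C$ of $\max_SF(S;c)$.

**Estimating the surrogate.** The only unknown part of $G_e$ is $h_e^\top w^\star$, where $h_e=\sum_iv_{e,i}\bar u_i$. Now take $\gamma=\kappa/\bar q\le1$, and set

$$\bar M=\sum_i\pi_i\bar u_i\bar u_i^\top,\qquad Q=\bar M+K\Sigma+(\gamma/\zeta)^2V_t,$$

$$\tilde w=w_t^0+Q^{-1}(b_t-M_tw_t^0),\qquad \omega_e=\|h_e\|_{Q^{-1}}^2.$$

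Obtain $\tilde G_e$ from $G_e$ by replacing $w^\star$ with $\tilde w$. We claim that

$$\gamma^2\omega_e\le16,\qquad |\mathbb E_t\tilde G_e-G_e|\le\gamma\sqrt{\omega_e},\qquad \mathbb E_t\tilde G_e^2\le C(1+\omega_e).\tag{10}$$

The first bound follows from $\|h_e\|_{V_t^{-1}}\le4/\zeta$. For the second, put $\delta=w^\star-w_t^0$. The bias equals $-(\gamma/\zeta)^2h_e^\top Q^{-1}V_t\delta$, so Cauchy–Schwarz and (3) apply.

For the third, (2) bounds the average of the variance given $S_t$ by $C\omega_e$. The mean given $S_t$ varies only through $\sum_{i\in S_t}(h_e^\top Q^{-1}\bar u_i)(\bar u_i^\top\delta)$. This sum has second moment at most $\omega_e$, because $\sum_{i\in S_t}(\bar u_i^\top\delta)^2\le1$. Finally, $|\mathbb E_t\tilde G_e|\le C$ by the first two bounds.

For a large constant $C_0$, the multiplier is

$$L_e=\varphi(\gamma\tilde G_e)\exp(C_0\gamma^2\omega_e).\tag{11}$$

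By (10) and $\langle G_e\rangle=0$,

$$\mathbb E_t\log L_e\ge\gamma G_e-C\gamma^2,\qquad \mathbb E_t\langle L_e\rangle\le1+C\gamma^2(1+\langle\omega_e\rangle).\tag{12}$$

**Average variance.** Since $Q\succeq\bar M$, we have $\omega_e\le\sum_{i:\pi_i>0}v_{e,i}^2/\pi_i$, and hence $\langle\omega_e\rangle\le16m$.

Also $\omega_e\le4K\sum_i|v_{e,i}|\|\bar u_i\|^2_{Q^{-1}}$, so $\langle\omega_e\rangle\le16K\operatorname{tr}(\bar MQ^{-1})$. Form $Q'$ by adding $K$ to the first $k$ diagonal entries of $Q$. Then $Q'\succeq\frac K{k+1}I$, which gives $\operatorname{tr}(\bar MQ'^{-1})\le2(k+1)$. The matrix $Q^{-1}-Q'^{-1}$ has rank at most $k$ and lies between $0$ and $Q^{-1}$, so it contributes at most $k$ to the trace. Altogether,

$$\langle\omega_e\rangle\le CK\bar q.$$

### C.3 Combination

By (4), the main pool has $\mathcal H=\widetilde O(\Psi^2/\bar q)$. Equations (5) and (12) give

$$\mathbb E{\sum}'G_{e^\star}\le\mathcal H/\gamma+C\gamma K\bar qT=\widetilde O(\Psi\sqrt{KT}).$$

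Sum (9), apply (8), and add the cost of the omitted rounds. ∎

## D PROOFS OF LEMMAS 1 AND 2

Let $E_n$ be the span of the first $n$ coordinates. The matrix $H_{t,n}A_t$ is the $A_t$-orthogonal projection onto $E_n$. These projections are nested, so

$$\|f^j_{t,i}\|^2_{A_t^{-1}}=\bar u_{t,i}^\top(H_{t,j^+}-H_{t,j-1})\bar u_{t,i}.\tag{13}$$

**Proof of Lemma 1.** Summing (13) over blocks gives the final identity. The residual $\rho^n_{t,i}=\bar u_{t,i}-A_tH_{t,n}\bar u_{t,i}$ vanishes on the first $n$ coordinates. Since $f^j=\rho^{j-1}-\rho^{j^+}$, the support claim follows.

For (a), fix $l>n$ and let $\mathbf e_l$ be the $l$-th basis vector. Put

$$\sigma_t=\min\{\|y\|_{A_t}^2:y\in\mathbf e_l+E_n\}.$$

The minimizer is $y_0=\mathbf e_l-H_{t,n}A_t\mathbf e_l$, and $\bar u_{t,i}^\top y_0=(\rho^n_{t,i})_l$. For $y=y_0+v$ with $v\in E_n$,

$$\|y\|^2_{A_{t+1}}\ge\sigma_t+\|v\|_{A_t}^2+\sum_{i\in S_t}(\bar u_{t,i}^\top y)^2+K\lambda_l.$$

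Thus $\sigma_{t+1}\ge\sigma_t+K\lambda_l$ in every round. In a quiet round, $\|v\|^2_{A_t}\ge\sum_{i\in S_t}(\bar u_{t,i}^\top v)^2$, which improves this to

$$\sigma_{t+1}\ge\sigma_t+K\lambda_l+\tfrac12\sum_{i\in S_t}(\rho^n_{t,i})_l^2.$$

On the other hand, $\sigma_1=1$, and choosing $y=\mathbf e_l$ gives

$$\sigma_{t+1}\le1+Kt\lambda_l+\sum_{s\le t}\sum_{i\in S_s}(\bar u_{s,i})_l^2.$$

The noise terms cancel. Summing over $l>n$ gives $\sum_{\text{quiet }s\le t}\sum_{i\in S_s}\|\rho^n_{s,i}\|_2^2\le4Kt$, and (a) follows.

For (b), the contribution of a quiet round is at most $x=\sum_{i\in S_t}\bar u_{t,i}^\top H_{t,j^+}\bar u_{t,i}\le1$. The log-determinant of the leading $j^+\times j^+$ submatrix rises by at least $\log(1+x)\ge x/2$. This gives the bound $Cj\Lambda$.

If $\lambda_j>0$ and $t\ge2$, the support claim also gives

$$\|f^j_{t,i}\|^2_{A_t^{-1}}\le\frac{\|f^j_{t,i}\|_2^2}{K(t-1)\lambda_j}.$$

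Summation by parts with (a) yields $C\Lambda/\lambda_j$. The first round, if quiet, adds at most one. ∎

**Proof of Lemma 2.** Put $Z_t=A_t(w^\star-\hat w_t)=w^\star-\sum_{s<t}(b_s-M_sw^\star)$. For block $j$, use the potential $\|Z_t-Y\|^2_{H_{t,j^+}}$, where $Y$ is the expert's current vector.

For $f=f^j_{t,i}$ we have $H_{t,j^+}f=A_t^{-1}f$, and the prediction error is $f^\top A_t^{-1}(Z_t-Y)$. Whenever its absolute value exceeds $a_j\|f\|_{A_t^{-1}}$, append the letter $(j,i,\pm)$ with the sign of this error. Expanding the square shows that the potential drops by at least $a_j^2$. The word therefore ends after finitely many letters, at which point every arm satisfies the required bound.

The potential starts at a value of at most two. Between rounds $H_{t,j^+}$ decreases, and its new value is determined before the noise is drawn. By (2), the conditional expected increase is at most $C\operatorname{tr}(H_{t+1,j^+}M_t)$. Each trace is at most the corresponding log-determinant increment, so the traces sum to at most $Cj\Lambda$. Since the potential is nonnegative, the expected number of letters is at most $Cj\Lambda/a_j^2$. ∎

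## E PROOF OF THEOREM 2

Split the arms into $K$ groups of size $q$. A slate takes one arm from each group, and all groups display the same vectors.

Fix $j\in[d]$. Among the first $j$ coordinates, some $n\ge j/2$ are all pre-serving or all post-serving. Support the parameter on these coordinates, and restrict all vectors to them below. In the first case take $\phi_i=0$. In the second, let $\phi_i$ be a Borel bijection from a segment onto the unit ball of these coordinates. Either way, any vector of that ball can be displayed.

Put $N=KT$ and $D=\min\{n,1/\lambda_j\}\ge D_j/2$. On these coordinates the noise covariance is at most $I/D$.

### E.1 Fixed-Context Hardness

Let $D'=\lfloor D\rfloor$ and $\Delta=\frac14\sqrt{D'/N}$. Give the first $D'$ coordinates of $w$ independent uniform values $\pm\Delta$, and set the others to zero. Use $D'$ phases of $\lfloor T/D'\rfloor$ rounds, displaying $\pm\mathbf e_l$ in phase $l$. Display zero in any remaining rounds.

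The KL divergence between two instances that differ in one sign is at most $2\Delta^2(N/D'+N/D)\le1/4$. By Pinsker's inequality, each choice during a phase is wrong with probability at least $1/4$. The Bayes regret is therefore at least

$$c\sqrt{DN}.\tag{14}$$

### E.2 Reactive-Context Hardness

Put $p=\min\{q,\lfloor D\rfloor+1\}$, so that $2\le p\le2D$. For a large constant $C_1$, let

$$s^2=D/N,\qquad L=\lceil C_1\sqrt{nD/p}\,\rceil,\qquad \tau=L^{-1/2}.$$

Draw $w\sim\mathcal N(0,s^2I_n)$ and use $L$ episodes of $\lfloor T/L\rfloor$ rounds.

**Construction.** Let $\mathcal G$ contain all data from earlier episodes, including their auxiliary variables $J,y_1,\dots,y_p$ defined next. Inductively, $w\mid\mathcal G\sim\mathcal N(\hat w,\Gamma)$. Draw $J$ uniformly from $[p]$. Using independent Gaussian randomness, set

$$y_J=\frac\tau s(w-\hat w)+g,\quad g\sim\mathcal N(0,I),\qquad y_i\sim\mathcal N\Big(0,I+\frac{\tau^2}{s^2}\Gamma\Big)\quad(i\ne J).$$

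Throughout the episode, each group displays the vectors

$$\bar u_i=\frac{y_i}{2\sqrt n}\mathbf 1\{\|y_i\|_2\le2\sqrt n\},\qquad i\in[p],$$

with repetitions if $p<q$. For each value of $w$, this is a reactive rule.

**The posterior stays wide.** Only the rewards and the vectors $y_J$ have likelihoods depending on $w$, and both are linear Gaussian observations. This verifies the induction. Before episode $\ell$,

$$\Gamma^{-1}=s^{-2}\big(1+(\ell-1)/L\big)I+\sum uu^\top,$$

where the sum runs over past servings. Hence $\Gamma\preceq s^2I$, and

$$\mathbb E\operatorname{tr}\Gamma^{-1}\le2n/s^2+N(1+n/D)\le4n/s^2.$$

Since $\operatorname{tr}\Gamma\ge n^2/\operatorname{tr}\Gamma^{-1}$, Jensen's inequality gives

$$\mathbb E\operatorname{tr}\Gamma\ge ns^2/4.\tag{15}$$

**The special vector is hard to find.** Given $\mathcal G$, the vectors $y_i$ are i.i.d., have covariance at most $2I$, and are jointly independent of $J$. Given also these vectors and $J$, the parameter is Gaussian with covariance $\Gamma'=(\Gamma^{-1}+\tau^2s^{-2}I)^{-1}$ and mean $\hat w+h_J$, where $h_i=(\tau/s)\Gamma'y_i$. Thus $w^\circ=w-h_J$ is conditionally independent of $J$.

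Condition on $\mathcal G$, $w^\circ$ and $Y=[y_1,\dots,y_p]$. Let $\mathbb P_i$ be the law of the episode with parameter $w^\circ+h_i$, and let $\mathbb P_0$ be its law with parameter $w^\circ$. The matrix $[h_1,\dots,h_p]$ has operator norm at most $\tau s\|Y\|_{\rm op}$. The episode has at most $N/L$ servings, each contributing $\frac12\mathbb E_0(u^\top h_i)^2$ to the divergence. Hence

$$\frac1p\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac N{2L}\tau^2s^2\|Y\|_{\rm op}^2\Big(\frac1p+\frac1D\Big).$$

The standard Gaussian matrix bound gives $\mathbb E[\|Y\|^2_{\rm op}\mid\mathcal G]\le C(n+p)\le Cn$. Given $\mathcal G$, the right side therefore has mean at most $CnD/(L^2p)\le1/8$.

Let $\hat J$ be the index chosen in any given group and round. Pinsker's and Jensen's inequalities give

$$\mathbb P(\hat J=J\mid\mathcal G)\le1/p+1/4\le3/4.\tag{16}$$

**Missing it is costly.** Given $\mathcal G$ and $J$, the decoys are independent of $w$. The Gaussian maximal inequality yields

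$$\mathbb E\max_{i\ne J}|\bar u_i^\top w|\le Cs\sqrt{\log p}.$$

For the special vector,

$$y_J^\top w-\frac\tau s\operatorname{tr}\Gamma=\frac\tau s\big(\|w-\hat w\|_2^2-\operatorname{tr}\Gamma\big)+\frac\tau s(w-\hat w)^\top\hat w+g^\top w.$$

Each term on the right has second moment at most $2ns^2$. Chebyshev's inequality gives $\mathbb P(\|y_J\|_2^2>4n\mid\mathcal G)\le2/n$. Also $(\tau/s)\operatorname{tr}\Gamma\le sn$. Therefore

$$\mathbb E\Big|\bar u_J^\top w-\frac{\tau\operatorname{tr}\Gamma}{2s\sqrt n}\Big|\le Cs.$$

Combining these bounds with (15) and (16), the expected regret per group and round is at least

$$s\Big(\tfrac1{32}\sqrt{n/L}-C\sqrt{\log p}\Big)\ge s\Big(c\,(pn/D)^{1/4}-C\sqrt{\log p}\Big).\tag{17}$$

### E.3 Combination

Note that $p\le pn/D$. If $pn/D$ exceeds a large constant, the first term of (17) dominates. The episodes cover at least half of the horizon, so the Bayes regret is at least $c(pnD)^{1/4}\sqrt N$.

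Parameters with $\|w\|_2>1$ contribute at most $2N\mathbb E\|w\|_2^2=2nD$ to this regret. That is less than half of the bound when $T\ge Cd^3$. Some admissible $w$ therefore attains half of the bound.

If $pn/D$ is below that constant, (14) already gives the same order. Finally, $pnD\ge\frac18jD_j\min\{q,D_j\}$. Choose $j$ attaining $\Psi$. ∎

## F PROOF OF THEOREM 3

The lower bound is (14) with $j=k$.

For the upper bound, normalize as in Appendix B. Keep a separate dataset and estimator (1) for each level $\ell=0,\dots,\lceil\log_2T\rceil$. With that level's matrix $A$, put

$$W_\ell(S)=C\Lambda\sum_{i\in S}\|\bar u_{t,i}\|_{A^{-1}}.$$

In each round, visit the levels in order, breaking ties by a fixed rule.

1. If a surviving slate has $W_\ell(S)>2^{-\ell}K$, serve it and store the feedback at level $\ell$ only.
2. Otherwise, discard slates whose estimated value is more than $2^{1-\ell}K$ below the best, and move to the next level.
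3. After the last level, serve any survivor and store nothing.

Generate each level's noise from its own independent sequence. The rounds and slates stored at level $\ell$ are determined by the contexts and the sequences of the lower levels. Conditionally on those, the error $\bar u^\top(\hat w-w^\star)$ has two parts. One is a bias of at most $\sqrt2\|\bar u\|_{A^{-1}}$. The other is a sum of independent centered variables whose squared sub-exponential norms total at most $C\|\bar u\|_{A^{-1}}^2$.

Apply Bernstein's inequality and a union bound over rounds, arms and levels. With probability at least $1-1/T$, every estimated slate value is accurate to within $W_\ell(S)$. Failure of this event costs at most $8K$ in expectation.

On this event an optimal slate always survives, and every slate reaching level $\ell$ has regret at most $8\cdot2^{-\ell}K$. A round stored at level $\ell$ thus costs at most $8W_\ell(S_t)$. Unstored rounds cost $O(K)$ in total.

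Apply Lemma 1 to each level's dataset. Its squared widths over quiet rounds sum to $\widetilde O(k)$, so these rounds cost $\widetilde O(\sqrt{kKT})$ by Cauchy–Schwarz. Every other stored round doubles that level's determinant, so there are $O(d\Lambda)$ of them, each costing at most $8K$. Summing over the levels completes the proof. ∎
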